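# The Price of Model Selection in Contextual Bandits: A Characterization by Best-in-Class Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Model selection in contextual bandits is costless if one algorithm competes with every class in a nested sequence at that class's own rate. Krishnamurthy, Propp and Athey (2024) approach this goal under realizability and diminishing returns, but their bound has a burn-in term that can dominate it. We remove both the burn-in and realizability. When returns diminish over complexity ratios $\omega$, our regret against each class of complexity $d_j$ is $\tilde O(\sqrt{\omega Kd_jT})$, or $\tilde O(\omega^{1/4}\sqrt{Kd_jT})$ if $\omega$ is known. Both powers of $\omega$ are optimal. These bounds are special cases of an upper and a lower bound for general sequences of best-in-class values. At parametric rates, the two bounds determine the minimax price of model selection, up to logarithmic factors, over any truncation-closed family of such sequences in a fixed range. In particular, returns need not diminish: values may grow like the square root of complexity at no cost, and this exponent is sharp.

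## 1 INTRODUCTION

A contextual bandit algorithm repeatedly sees a context, chooses one of $K$ arms, and observes the reward of that arm. Its designer must choose a policy class, trading bias against the cost of learning. Suppose that the $j$-th of several nested classes has complexity $d_j$, and that its best policy is suboptimal by $\beta_j$. A designer who knew the biases could obtain regret $\min_j\{\beta_jT+\tilde O(\sqrt{Kd_jT})\}$ over $T$ rounds. Foster et al. (2020) asked whether such guarantees are possible without this knowledge. Marinov and Zimmert (2021) showed that in general they are not.

Krishnamurthy, Propp and Athey (2024), henceforth KPA, gave a positive result under three conditions: some reward model class is realizable, consecutive complexities differ by at most a factor $\omega$, and the gain from multiplying complexity by $\omega$ is non-increasing. For estimation rates $(d_j/n)^\rho$ with $\rho\in(0,1]$, their main theorem bounds cumulative regret by

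$$
\tilde O\left(\omega^2K^{1/\rho}\frac{d_{i-1}}{\beta_{i-1}^{2/\rho}}+\beta_jT+\Big(\frac{d_j}{d_i}\Big)^{\rho/2}\sqrt{Kd_j^\rho T^{2-\rho}}\right). \tag{1}
$$

This holds for all $i\le j$ such that their test has not declared class $j$ misspecified.

The first term of (1) is not negligible, because the best index grows with $T$. Take $\rho=1$, constant $K$, $d_k=2^k$, $d_M\asymp T$ and $\beta_k=1/d_k-1/d_M$. The conditions on complexity and returns hold with $\omega=2$. Yet (1) is of order at least $d_i^3+T/d_j+d_j\sqrt{T/d_i}$, which is at least $T^{9/13}$ by AM–GM with weights $\frac1{13},\frac6{13},\frac6{13}$. The costless rate is $T^{2/3}$.

We give an algorithm, Mod-SR, that closes this gap. For $\rho=1$, under the last two of KPA's conditions, its regret is

$$
\min_j\Big\{\beta_jT+\tilde O\big(\sqrt{\omega Kd_jT}\big)\Big\}.
$$

It also improves (1) term by term for every $\rho$. We then determine which conditions on best-in-class values are needed. An explicit functional of these values bounds the regret of Mod-SR on every instance. For $\rho=1$, the same functional gives a lower bound for all algorithms.

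The results rest on two ideas.

1. **Surplus reinvestment.** If the current policy provably beats the simple classes, the difference can be spent on exploration without incurring regret against them. Mod-SR sets its exploration budget by this surplus and never decides whether a class is misspecified.
2. **A lower bound for prescribed values.** We build instances with a given sequence of best-in-class values. On these instances, all improvements that the surplus cannot pay for remain hidden at once.

### 1.1 Related work

General master algorithms use corralling (Agarwal et al., 2017; Marinov and Zimmert, 2021) or regret balancing (Abbasi-Yadkori et al., 2020; Pacchiano et al., 2020, 2024; Cutkosky et al., 2021). The best worst-case regret against class $j$ is $\tilde O(\max\{C,d_j/C\}\sqrt{KT})$, where $C$ is a tuning parameter. In the example above, constant $C$ gives $T^{3/4}$, and the better choices of $C$ depend on the unknown biases.

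Gap-dependent analyses (Pacchiano et al., 2020; Lee et al., 2021; Ghosh et al., 2021) improve the leading term but, like (1), pay an inverse power of a gap. Other positive results use linear structure (Foster et al., 2019) or self-similarity within Hölder classes (Gur et al., 2022). To our knowledge, (1) is the best previous bound for general classes under diminishing returns.

Several of our ingredients have precedents.

- Equal regret allowances for base learners come from regret balancing.
- Financing exploration by reward earned above a baseline is the principle of conservative bandits (Wu et al., 2016).
- Holding the epoch length fixed while exploration is readjusted resembles KPA's self-correction.
- Each cell of our hard instance is a $K$-armed version of the two-class instance of Marinov and Zimmert (2021). Their sharp stochastic trade-off is for proper algorithms. We treat all algorithms by a truncated second-moment argument, a standard tool in sparse detection (Ingster et al., 2010).

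### 1.2 Preliminaries

In round $t$, a pair $(x_t,r_t)$ with $r_t\in[0,1]^K$ is drawn independently from an unknown distribution. The learner chooses a randomized policy $p_t$ from past data, draws $a_t\sim p_t(\cdot\mid x_t)$, and observes $r_t(a_t)$. Let $f^*(x,a)=\mathbb E[r(a)\mid x]$, let $R(p)$ be the expected reward of $p$, and let $\pi^*$ be an optimal policy.

We are given deterministic policy classes $\Pi_1\subseteq\dots\subseteq\Pi_M$ with complexities satisfying $d_1\ge1$ and $d_{k+1}\ge2d_k$. These correspond to KPA's grouped classes $\tilde\Pi_k$, which consist of the greedy policies of reward models. Note that $M\le1+\log_2d_M$. Define

$$
V_j=\max_{\pi\in\Pi_j}R(\pi),\qquad \beta_j=R(\pi^*)-V_j,\qquad \mathrm{Reg}_j(t)=\sum_{\tau\le t}\big(V_j-R(p_\tau)\big).
$$

Cumulative regret against $\pi^*$ is $\mathrm{CReg}_t=\beta_jt+\mathrm{Reg}_j(t)$ for every $j$. We call the non-decreasing sequence $V=(V_1,\dots,V_M)$ the *profile* of the instance. Its *truncation* at $i$ is $V^{\wedge i}=(V_{\min(k,i)})_{k\le M}$.

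We abbreviate

$$
\alpha=\frac\rho2,\qquad \theta=\frac{\alpha}{1-\alpha}\in(0,1],\qquad z_k=d_k^\alpha .
$$

For $\rho=1$ these are $\theta=1$ and $z_k=\sqrt{d_k}$. The notation $\tilde O$ hides dependence on $\rho$ and on oracle constants, and factors polylogarithmic in $K,T,d_M,1/\delta$. We assume measurability throughout.

The next two conditions are implied by KPA's assumptions. Only our corollaries use them.

**Assumption 1 (Gradual complexity).** If $V_i<V_M$, then $d_{i+1}\le\omega d_i$, where $\omega>1$.

**Assumption 2 (Diminishing returns).** Let $i^+$ be the largest index with $d_{i^+}\le\omega d_i$. Then $\Delta_i=V_{i^+}-V_i$ is non-increasing in $i$.

## 2 ORACLES

Mod-SR accesses each class through a bandit learner for that class alone.

**Oracle Assumption 1 (Base learners).** There is a known $\Gamma=\tilde O(1)$, with $\Gamma\ge\sqrt{\ln(4T^2/\delta)}$, for which the following holds. Put $c_k=\Gamma\sqrt K z_k$. For each $k$ there is a learner $\mathrm{Base}_k$ whose policies $q_1,q_2,\dots$ satisfy, with probability at least $1-\delta/(2T)$,

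$$
\Big|\sum_{v\le u}\big(V_k-R(q_v)\big)\Big|\le c_ku^{1-\alpha}\qquad\text{for all }u\le T.
$$

This adds no statistical hypothesis to those of KPA. Let $\xi_k(n,\zeta)=C_1(d_k\ln(n/\zeta)/n)^\rho$, where the known constant $C_1\ge1$ absorbs their logarithm of the number of classes. Their Oracle Assumptions 2 and 3 imply the following two statements. Each holds with probability at least $1-\zeta$, for any $n$ and $\zeta\le1/e$.

- **(U)** For $n$ independent contexts, $\big|\frac1n\sum_{v\le n}f^*(x_v,\pi(x_v))-R(\pi)\big|\le\sqrt{\xi_k(n,\zeta)}$ for all $\pi\in\Pi_k$.
- **(E)** From $n$ rounds of any fixed policy $p$ with all probabilities at least $\eta$, an evaluation oracle returns $\hat R$ such that, for all $\pi\in\Pi_k$,
$$|\hat R(\pi)-R(\pi)|\le\xi_k(n,\zeta)/\eta+\sqrt{\mathbb E[1/p(\pi(x)\mid x)]\,\xi_k(n,\zeta)}.$$

**Proposition 1.** Oracle Assumption 1 holds in each of the following cases.

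(a) $\rho=1$ and $\ln|\Pi_k|\le d_k$. Here $\mathrm{Base}_k$ needs only $\tilde O(\sqrt{KT})$ calls to a cost-sensitive classification oracle for $\Pi_k$.

(b) Statements (U) and (E) hold for every $k$.

The proof is in Appendix E. Neither case uses realizability or a regression oracle. We do not claim that the learner in case (b) is computationally efficient.

## 3 ALGORITHM

Mod-SR runs in epochs. It maintains an incumbent policy $\bar p$, a lower confidence bound $L$ on $R(\bar p)$, a scale $n$, and a budget coefficient $\gamma$. Its parameter $\lambda\ge1$ sets the multiple of the ideal regret that we accept against simple classes. The default is $\lambda=1$.

**Algorithm 1: Mod-SR (Model selection with Surplus Reinvestment).**

Start with $n=1$, $\gamma=\lambda c_1$, $L=0$ and $\bar p$ uniform. Repeat the following epoch, halting after round $T$.

1. Set $b=\gamma n^{-\alpha}$. Play $\bar p$ for $8Mn$ rounds.
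2. For $k=1,\dots,M$, run a fresh copy of $\mathrm{Base}_k$. Stop it after the first round $u$ at which either $u=n$ or its total observed reward is at most $uL-6nb$. Let $u_k$ be the length of this run and $S_k$ its total reward.
3. Set $L'=\max\{L,\ \max_{k:u_k=n}(S_k/n-c_1n^{-\alpha})\}$. If $L'>L$, replace $\bar p$ by the average of the policies in a maximizing run.
4. If $S_h\le u_hL'-6nb$ for every $h$ with $\lambda c_h<2\gamma$, then *raise*: $\gamma\leftarrow2\gamma$. Otherwise *stall*: $n\leftarrow2n$.
5. Set $L\leftarrow L'$.

### 3.1 Exploration with a Loss Limit

Step 2 lets each learner lose $O(nb)$ relative to $L$. Step 1 dilutes these losses, so that an epoch earns at least $L-b$ per round. A complex class is discovered when its advantage repays its learning cost before the loss limit is reached.

### 3.2 Reinvestment

A budget $b$ is acceptable to class $h$ in two cases. Either $b\le\lambda c_hn^{-\alpha}$, so that $b$ is within the target regret rate for $h$. Or $V_h\le L-b$, so that we beat class $h$ even after paying for exploration.

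Step 4 doubles the budget when the data certify that the doubled budget is acceptable to every class. The larger budget may uncover a better policy, which may justify another raise. The scale grows only when this process stops.

## 4 MAIN RESULT

We first describe where reinvestment can stop.

**Definition 1.** Fix a profile $V$ and $\lambda\ge1$. For a noise level $s>0$, the *allowance* at index $i$ is

$$
A_i(s)=\min_{h\le i}\{V_i-V_h+\lambda sz_h\}.
$$

Index $i$ is a *trap* at level $s$ if

$$
V_l-V_i\le sz_l\left(\frac{sz_l}{A_i(s)}\right)^{\theta}\qquad\text{for all }l>i. \tag{2}
$$

Index $M$ is always a trap. Let $\iota(s)$ be the smallest trap, and define

$$
\chi_\lambda(V,T)=\sup_{s\ge\sqrt KT^{-\alpha}}\ \max_j\ \frac{(V_j-V_{\iota(s)})_+}{sz_j}.
$$

For intuition, take $\rho=1$ and $s=\sqrt{K/t}$. An algorithm holding a policy of value $V_i$ can spend $tA_i(s)$ and still meet its targets against all $h\le i$. Finding an improvement $g$ in $\Pi_l$ can cost regret $Kd_l/g$. Condition (2) says that no available improvement is affordable.

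**Theorem 1.** Suppose Oracle Assumption 1 holds. Let $H=1+2\log_2T$ and $s_\tau=65\,\Gamma\sqrt K(9MH/\tau)^\alpha$. With probability at least $1-\delta$, for all $j\le M$ and $t\le T$, Mod-SR satisfies

$$
\mathrm{Reg}_j(t)\le\sum_{\tau\le t}\Big[(V_j-V_{\iota(s_\tau)})_++\lambda s_\tau z_j\Big]
\le\tilde O\Big(\big(\lambda+\chi_\lambda(V,T)\big)\sqrt{Kd_j^\rho t^{2-\rho}}\Big). \tag{3}
$$

The theorem places no condition on the profile. Under KPA's conditions it gives the following.

**Corollary 1.** On the event of Theorem 1, the following hold for every $j$.

(a) Under Assumptions 1 and 2,

$$
\mathrm{CReg}_T\le\beta_jT+\tilde O\left(\Big[\lambda+\big(\omega^{\rho/2}/\lambda\big)^\theta\Big]\sqrt{Kd_j^\rho T^{2-\rho}}\right).
$$

(b) The same bound holds if Assumption 2 is replaced by concavity of $V_k$ in $z_k$. This means that $(V_{k+1}-V_k)/(z_{k+1}-z_k)$ is non-increasing in $k$.

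(c) Under Assumptions 1 and 2, with $\lambda=1$, for every $i\le j$,

$$
\mathrm{CReg}_T\le\beta_jT+\tilde O\left(\frac{\omega^{2/(2-\rho)}K^{1/\rho}d_{i-1}}{(V_M-V_{i-1})^{2/\rho-1}}+\Big(\frac{d_j}{d_i}\Big)^{\rho\theta/2}\sqrt{Kd_j^\rho T^{2-\rho}}\right).
$$

For $i=1$, the first term is absent and neither assumption is needed.

For $\rho=1$, the bracket in (a) is $\lambda+\sqrt\omega/\lambda$. This is $O(\sqrt\omega)$ at $\lambda=1$, which requires no knowledge of $\omega$. It is $2\omega^{1/4}$ at $\lambda=\omega^{1/4}$. For bounded $\omega$, the bound is costless at every horizon, and it gives $\tilde O(T^{2/3})$ in the example of Section 1.

Part (b) permits increasing returns. When $\rho=1$, each doubling of complexity may gain $\sqrt2$ times as much as the previous one.

Part (c) compares directly with (1). Under realizability, $V_M-V_{i-1}=\beta_{i-1}$, so the burn-in is multiplied by $\beta_{i-1}\le1$. The exponents of $\omega$ and $d_j/d_i$ match those in (1) for $\rho=1$ and are smaller for $\rho<1$. There is no restriction on $j$. One minor difference is that our hidden logarithms involve $d_M$, whereas KPA's involve the complexity of the first realizable class.

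Next we show that traps obstruct every algorithm. Put $\Lambda=10^4M$.

**Theorem 2.** There is a universal constant $C$ with the following property. Let $\rho=1$, $K\ge3$ and $d_1\ge C\ln K$, and let $V$ be any profile with entries in $[\frac12,\frac9{16}]$. Then there are nested reward model classes $\mathcal F_j$ with $\ln|\mathcal F_j|\le d_j$, and with greedy policy classes $\Pi_j$, for which the following holds.

Fix $\lambda\ge1$ and $t\ge1$, and put $i=\iota(\sqrt{K/t}/\Lambda)$. Every algorithm satisfies at least one of these statements.

(i) On some instance with $f^*\in\mathcal F_i$ and profile $V^{\wedge i}$, with probability greater than $1/10$, we have $\mathrm{Reg}_h(t)>\lambda\sqrt{Kd_ht}$ for some $h\le i$.

(ii) On some instance with $f^*\in\mathcal F_M$ and profile $V$, with probability at least $1/2$,
$$\mathrm{Reg}_j(t)\ge t(V_j-V_i)-\lambda\sqrt{Kd_it}\qquad\text{for all }j.$$

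The range $[\frac12,\frac9{16}]$ does not restrict the shape of $V$, since an increasing affine map of $V$ only rescales $s$ in (2).

Now let $\mathcal V$ be a nonempty family of profiles. Call a price $P\ge1$ *attainable* if, for all nested classes with $\ln|\Pi_j|\le d_j$, some algorithm has the following guarantee. On every instance with profile in $\mathcal V$, with probability at least $9/10$,

$$
\mathrm{Reg}_j(t)\le P\sqrt{Kd_jt}\qquad\text{for all }j\text{ and }t\le T.
$$

Let $P(\mathcal V,T)$ be the infimum of the attainable prices.

**Corollary 2.** Let $\rho,K,d_1$ be as in Theorem 2. Let $\mathcal V$ be closed under truncation, with entries in $[\frac12,\frac9{16}]$. Then, for every $T$,

$$
\frac{\chi^*}{4\Lambda}\le P(\mathcal V,T)\le\tilde O(\chi^*),
\qquad\text{where }\ \chi^*=\inf_{\lambda\ge1}\Big\{\lambda+\sup_{V\in\mathcal V}\chi_\lambda(V,T)\Big\}.
$$

Since $\Lambda$ is logarithmic in $d_M$, model selection over $\mathcal V$ is costless if and only if $\chi^*=\tilde O(1)$. Closure under truncation means only that improvements are allowed to stop at any class.

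**Corollary 3.** Let $\rho,K,d_1$ be as in Theorem 2. Let $M\ge2$, $d_k=2^{k-1}d_1$, $\omega=d_M/d_1$, $T\ge K\omega^2d_1$ and $\lambda\ge1$. In each case below there are model classes with the following property. Any algorithm that has $\mathrm{CReg}_T\le\lambda\sqrt{Kd_1T}$ with probability at least $9/10$ whenever $f^*\in\mathcal F_1$ must have

$$
\mathrm{CReg}_T\ge\Big(\frac{Q}{4\Lambda\lambda}-\lambda\Big)\sqrt{Kd_MT}
$$

with probability at least $1/2$ on some realizable instance.

(a) $Q=\sqrt\omega$, and the instance satisfies Assumptions 1 and 2.

(b) $Q=\omega^{r-1/2}$, for any given $r\in(\frac12,1]$, and the instance has a profile of the form $V_k=v+\eta d_k^r$.

By (a), the best price for known $\omega$ is $\tilde\Theta(\omega^{1/4})$, and an algorithm that is costless on flat profiles must pay $\tilde\Omega(\sqrt\omega)$. By (b) and Corollary 1(b), power-law growth $V_k=v+\eta d_k^r$ is free for $r\le\frac12$ and has a polynomial price for $\frac12<r\le1$.

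## 5 CONCLUSION

The price of model selection over general nested classes is governed by whether gains already found can pay for finding the next ones. This principle removes the burn-in and realizability from KPA's theorem and gives the optimal dependence on $\omega$. It also replaces diminishing returns by a necessary and sufficient condition.

Our lower bound covers $\rho=1$ and is a worst case over classes of the given sizes, so structured classes may admit smaller prices. We leave open a matching lower bound for $\rho<1$ and an efficient version of Proposition 1(b).

---

## A ADDITIONAL PRELIMINARIES

**Proof outline.** Appendix B analyzes one epoch. Appendix C sums over epochs to prove Theorem 1 and derives Corollary 1. Appendix D proves Theorem 2 and Corollaries 2 and 3. Appendix E constructs the base learners.

### A.1 Monotonicity of Traps

The ratio $A_i(s)/s=\min_{h\le i}\{(V_i-V_h)/s+\lambda z_h\}$ is non-increasing in $s$. Hence the right side of (2) increases with $s$. A trap therefore remains a trap at higher noise levels, and $\iota(s)$ is non-increasing.

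### A.2 High Probability Event

Let $\mathcal W$ be the event that both of the following hold.

- Every run of a base learner obeys the bound of Oracle Assumption 1 until it is stopped.
- On every interval of $u$ rounds in $\{1,\dots,T\}$, $\big|\sum(r_\tau(a_\tau)-R(p_\tau))\big|\le c_1u^{1-\alpha}$.

There are at most $T$ runs. Each begins at a stopping time and sees fresh independent data. So the first statement fails with probability at most $\delta/2$.

We have $c_1u^{1-\alpha}\ge\sqrt{u\ln(4T^2/\delta)}$. By Azuma–Hoeffding and a union bound over at most $T^2$ intervals, the second statement also fails with probability at most $\delta/2$.

In Appendices B and C we work on $\mathcal W$. On this event, step 3 maintains $0\le L\le R(\bar p)\le1$, and every finished run satisfies

$$
|S_k-u_kV_k|\le2c_ku_k^{1-\alpha}. \tag{4}
$$

## B GUARANTEES WITHIN AN EPOCH

Fix an epoch with initial values $n,\gamma,L$ and budget $b=\gamma n^{-\alpha}$. Write $\sigma=\Gamma\sqrt Kn^{-\alpha}$ and $e_k=\sigma z_k=c_kn^{-\alpha}$.

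**Proof outline.** Lemma 1 bounds the cost of exploration. Lemma 2 shows that the budget is always acceptable to every class. Lemma 3 shows that a stall occurs only when the incumbent is nearly as good as a trap.

**Lemma 1.** For every $v$, the first $v$ rounds of the epoch satisfy $\sum R(p_\tau)\ge v(L-b)$.

*Proof.* Each round of step 1 earns at least $L$.

Consider the first $u\ge1$ rounds of a run in step 2. After $u-1$ rounds its total reward exceeded $(u-1)L-6nb$. So after $u$ rounds the total is at least $uL-6nb-1$. Since $nb\ge c_1n^{1-\alpha}\ge1$, the sum of $R(p_\tau)$ over these rounds is at least

$$
uL-6nb-1-c_1n^{1-\alpha}\ge uL-8nb.
$$

The runs together thus fall short of $L$ by at most $8Mnb$. If any run has begun, then $v\ge8Mn$, and this shortfall is at most $vb$. ∎

**Lemma 2.** Initially and after each update of the state, $V_h\le L-\gamma n^{-\alpha}$ for every $h$ with $\lambda c_h<\gamma$. Moreover, at most $H$ epochs begin.

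*Proof.* Initially there is no such $h$. A stall preserves the claim, because $L$ does not decrease and $n$ increases.

At a raise, consider $h$ with $\lambda c_h<2\gamma$. Then $c_hu_h^{1-\alpha}\le2nb$. The test in step 4 and (4) give

$$
u_hV_h\le S_h+4nb\le u_hL'-2nb.
$$

Since $u_h\le n$, we get $V_h\le L'-2b$. This is the claim for the new state.

Taking $h=1$ shows that the new coefficient after a raise is at most $n^\alpha\le T$. As $\gamma\ge1$ initially, there are at most $\log_2T$ raises. Stalls occur at distinct powers of two $n\le T/8$, so there are at most $\log_2T$ stalls. ∎

**Lemma 3.** If the epoch ends in a stall, then $L'\ge V_{\iota(20\sigma)}-32b$.

*Proof.* Put $\psi_l=e_l(e_l/b)^\theta$, and note that $e_l\le\max(b,\psi_l)$. We first show that

$$
V_l\le L'+3b+3\psi_l\qquad\text{for every }l. \tag{5}
$$

If $u_l=n$, then (4) and step 3 give $V_l\le L'+3e_l$, which implies (5).

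If $u_l<n$, the loss limit was reached. With $y=u_l/n$, inequality (4) gives

$$
V_l-L\le2e_ly^{-\alpha}-6b/y.
$$

The right side can be positive only if $y^{1-\alpha}>b/e_l$. In that case $y^{-\alpha}<(e_l/b)^\theta$, so the right side is at most $2\psi_l$. This proves (5).

Since the epoch stalls, some $h$ has $\lambda e_h<2b$ and $S_h>u_hL'-6nb$. Its run did not reach the loss limit, so $u_h=n$. By (4) and step 3,

$$
L'-10b\le V_h\le L'+6b. \tag{6}
$$

Combining (5) and (6) gives $V_l-V_h\le13b+3\psi_l$ for all $l$.

Let $i\ge h$ be the largest index with $V_i-V_h\le26b$. For $l>i$ we have $13b<(V_l-V_h)/2$, and hence

$$
V_l-V_i\le V_l-V_h\le6\psi_l.
$$

Also $A_i(20\sigma)\le26b+20\lambda e_h\le66b$. Because $\theta\le1$, the right side of (2) at $s=20\sigma$ is at least $20\cdot\frac{20}{66}\psi_l\ge6\psi_l$. So $i$ is a trap at level $20\sigma$. Finally, (6) gives

$$
L'\ge V_i-32b\ge V_{\iota(20\sigma)}-32b.\qquad∎
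$$

## C FINAL REGRET GUARANTEES

### C.1 Proof of Theorem 1

By Lemma 1, it suffices to show that each round $\tau$ satisfies

$$
V_j-L+b\le(V_j-V_{\iota(s_\tau)})_++\lambda s_\tau z_j, \tag{7}
$$

where $L$ and $b$ belong to the epoch containing $\tau$.

Every epoch up to the current one has length at most $9Mn$. By Lemma 2, $\tau\le9MHn$, and so $s_\tau\ge65\sigma$.

If $\lambda c_j<\gamma$, the left side of (7) is nonpositive by Lemma 2. Assume from now on that $\gamma\le\lambda c_j$, that is, $b\le\lambda\sigma z_j$.

If $n=1$, then $\sigma z_j\ge1$. The left side of (7) is then at most $1+b\le2\lambda\sigma z_j$.

If $n>1$, the latest stall occurred at scale $n/2$. Its budget was at most $2b$ and its noise level at most $2\sigma$. Lemma 3 and Appendix A.1 give $L\ge V_{\iota(40\sigma)}-64b$. Therefore

$$
V_j-L+b\le V_j-V_{\iota(40\sigma)}+65\lambda\sigma z_j,
$$

and (7) follows from $s_\tau\ge65\sigma$.

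This proves the first inequality in (3). For the second, note that $s_\tau\ge\sqrt KT^{-\alpha}$. So each summand is at most $(\lambda+\chi_\lambda(V,T))s_\tau z_j$. Finally, $\sum_{\tau\le t}\tau^{-\alpha}\le2t^{1-\alpha}$. ∎

By Lemma 2 there are at most $MH$ runs. In the setting of Proposition 1(a), Mod-SR therefore makes $\tilde O(\sqrt{KT})$ classification calls in total.

### C.2 Proof of Corollary 1

Fix $s>0$. Put $k=\iota(s)$ and $A=A_k(s)$, and let $h\le k$ attain the minimum defining $A$. Then

$$
\lambda sz_h\le A,\qquad V_k-V_h\le A\le\lambda sz_k. \tag{8}
$$

Put $\kappa=(\omega^\alpha/\lambda)^\theta$ and $m=\max(k,h^+)$. By (2) and (8),

$$
V_l-V_k\le\kappa sz_l\qquad\text{for all }l\le m. \tag{9}
$$

Indeed, this is trivial for $l\le k$, and otherwise $z_l\le\omega^\alpha z_h$.

Assumption 1 gives $V_{l+1}-V_l\le\Delta_l$ for all $l<M$. Together with Assumption 2, this yields

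$$
V_{l'}-V_l\le(l'-l)\Delta_h\qquad\text{for }h\le l\le l'. \tag{10}
$$

**Part (a).** By (8) and (9), $\Delta_h\le V_m-V_h\le(\lambda+\kappa)sz_m$. Indices $j\le m$ are covered by (9). For $j=m+v$ with $v\ge1$, inequalities (9) and (10) give

$$
V_j-V_k\le(1+v)(\lambda+\kappa)sz_m\le(1+v)2^{-\alpha v}(\lambda+\kappa)sz_j\le\frac3\rho(\lambda+\kappa)sz_j.
$$

The last step uses $2^{\alpha v}\ge(1+v)\alpha\ln2$. Thus $\chi_\lambda\le3(\lambda+\kappa)/\rho$, and Theorem 1 applies.

**Part (b).** We may assume $V_k<V_M$.

If $h<k$, comparing $h$ with $h+1$ in the minimum gives $V_{h+1}-V_h\le\lambda s(z_{h+1}-z_h)$.

If $h=k$, then $h+1\le h^+$ by Assumption 1. Since $1-2^{-\alpha}\ge\alpha/2$, inequality (9) gives

$$
V_{h+1}-V_h\le\kappa sz_{h+1}\le\frac4\rho\kappa s(z_{h+1}-z_h).
$$

In both cases, concavity bounds all slopes from $h$ onward by $4(\lambda+\kappa)s/\rho$. So $\chi_\lambda\le4(\lambda+\kappa)/\rho$.

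**Part (c).** Now $\lambda=1$. If $A\ge sz_i$, then (2) gives

$$
(V_j-V_k)_+\le sz_j(z_j/z_i)^\theta.
$$

Such rounds, together with the terms $s_\tau z_j$ in (3), give the last term of the claim. For $i=1$, this case always applies by (8).

Let $i\ge2$ and $g=V_M-V_{i-1}$. We may assume $g>0$. If $A<sz_i$, then $h\le i-1$ by (8). Both $z_i$ and $z_{h^+}$ are then at most $\omega^\alpha z_{i-1}$. Using (8), (9) and $\alpha(1+\theta)=\theta$, we obtain

$$
\Delta_h\le A+\kappa sz_{h^+}\le2\omega^\theta sz_{i-1}.
$$

Put $B=2M\omega^\theta z_{i-1}$. By (10), both $g$ and $V_j-V_k$ are at most $V_M-V_h\le Bs$.

At $s=s_\tau=s_1\tau^{-\alpha}$, this case therefore requires $\tau\le t_0:=(Bs_1/g)^{1/\alpha}$. Its total contribution to $\sum_\tau(V_j-V_{\iota(s_\tau)})_+$ is at most

$$
2Bs_1t_0^{1-\alpha}=2gt_0=\tilde O\big(\omega^{2/(2-\rho)}K^{1/\rho}d_{i-1}\,g^{1-2/\rho}\big).\qquad∎
$$

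## D LOWER BOUND

**Proof outline.** Appendix D.1 places each increment of the profile in its own cell of contexts. Appendix D.2 shows that failure of (i) limits exploration in the cells above $i$. Appendix D.3 shows that this amount of exploration cannot detect their increments. Appendix D.4 concludes.

### D.1 Construction

If $V_M=V_1$, a single constant model satisfies (ii). Assume $V_M>V_1$. For $l=2,\dots,M$, put

$$
w_l=\frac1{2(M-1)}+\frac{V_l-V_{l-1}}{2(V_M-V_1)},\qquad
\epsilon_l=\frac{V_l-V_{l-1}}{w_l},\qquad
N_l=\lfloor e^{d_l/2}\rfloor-1.
$$

Then $\sum_lw_l=1$ and $\epsilon_l\le\min\{1/8,\ 2M(V_l-V_{l-1})\}$. For large $C$, we also have $\ln N_l\ge d_l/3$.

A context consists of a cell $l$, drawn with probability $w_l$, and independent uniform coordinates $x^{(1)},\dots,x^{(N_l)}\in\{1,\dots,K-1\}$. Rewards are Bernoulli. Arm $K$ is *safe* and always has mean $V_1$. The other arms are *risky*. For a risky arm $a$, define

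$$
\phi_\nu(x,a)=\frac{(K-1)\mathbf 1\{x^{(\nu)}=a\}-1}{K-2}.
$$

Given the cell, and for fixed $a$, these variables are independent across $\nu$. They have mean $0$ and variance $1/(K-2)$. They take the values $1$ and $-1/(K-2)$, so

$$
\phi_\nu^2=\frac1{K-2}+\frac{K-3}{K-2}\,\phi_\nu. \tag{11}
$$

A cell has one of two types.

- In a *null* cell, every risky arm has mean $\mu_l=V_1-\epsilon_l\in[\frac38,\frac9{16}]$.
- In a cell *planted* with $\nu\le N_l$, risky arm $a$ has mean $\mu_l+2\epsilon_l\phi_\nu(x,a)\in(0,1)$. Its best arm is $x^{(\nu)}$, with mean $V_1+\epsilon_l$.

Let $\mathcal F_j$ contain all such models whose cells above $j$ are null. Then $\ln|\mathcal F_j|\le\sum_{l\le j}d_l/2\le d_j$. Greedy policies break ties toward the safe arm, so policies in $\Pi_j$ play safe in all cells above $j$.

If exactly the cells $2,\dots,m$ are planted, the best value in $\Pi_j$ is

$$
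V_1+\sum_{2\le l\le\min(j,m)}w_l\epsilon_l=V_{\min(j,m)}.
$$

So the profile of that instance is $V^{\wedge m}$.

Fix any planting of cells $2,\dots,i$. Let $\mathbb P_0$ be the law of the interaction when the higher cells are null. Let $\mathbb P_{\boldsymbol\nu}$ be the law when they are planted with $\boldsymbol\nu=(\nu_l)_{l>i}$. These instances have profiles $V^{\wedge i}$ and $V$, respectively. Below, sums and products over cells range over $l>i$.

### D.2 The Exploration Budget

For a policy $p$, define

$$
\mathrm{cost}(p)=\sum_l\epsilon_l\Pr_{x,\,a\sim p}(x\text{ is in cell }l,\ a\ne K).
$$

Under $\mathbb P_0$ we have $R(p)\le V_i-\mathrm{cost}(p)$. Under every $\mathbb P_{\boldsymbol\nu}$ we have

$$
R(p)\le V_i+\mathrm{cost}(p). \tag{12}
$$

Put

$$
W=\min_{h\le i}\big\{t(V_i-V_h)+\lambda\sqrt{Kd_ht}\big\},\qquad
\mathcal E=\Big\{\sum_{\tau\le t}\mathrm{cost}(p_\tau)\le W\Big\}.
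$$

Suppose that (i) fails. Since $\mathrm{Reg}_i(t)=t(V_i-V_h)+\mathrm{Reg}_h(t)$, we get $\mathbb P_0(\mathcal E)\ge9/10$.

Let $s=\sqrt{K/t}/\Lambda$ and $A=A_i(s)$. Then $A\ge s$ and $W\le t\Lambda A=KA/(\Lambda s^2)$. Because $i$ is a trap, $\epsilon_l\le2M(V_l-V_i)\le2Ms^2d_l/A$ for $l>i$. Hence

$$
\frac{\epsilon_lW}{d_l}\le\frac{2MK}{\Lambda},\qquad t\epsilon_l^2\le Kd_l^2. \tag{13}
$$

The quantity $\mathrm{cost}(p_\tau)$ is known before round $\tau$. Modify the algorithm to switch permanently to the safe arm just before its total cost would exceed $W$. In every environment, the probability of no switch equals the original probability of $\mathcal E$.

In Appendix D.3 we use the modified algorithm and write $\mathcal E$ for the event of no switch. The total cost is then always at most $W$.

### D.3 Undetectability

**Lemma 4.** If $C$ is large enough, the average of $\mathbb P_{\boldsymbol\nu}(\mathcal E)$ over uniform $\boldsymbol\nu$ is at least $\mathbb P_0(\mathcal E)-3/10$.

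*Proof.* Let $I_\tau^l$ indicate that round $\tau$ is a risky pull in cell $l$. When $I_\tau^l=1$, put

$$
\phi_\tau^{l,\nu}=\phi_\nu(x_\tau,a_\tau),\qquad
Y_\tau^l=\frac{2\epsilon_l(r_\tau(a_\tau)-\mu_l)}{\mu_l(1-\mu_l)}.
$$

Otherwise set both to zero. Under $\mathbb P_0$, given everything before the reward, $Y_\tau^l$ has mean zero and variance at most $18\epsilon_l^2$. The one-round likelihood ratio for planting $\nu$ in cell $l$ is $1+\phi_\tau^{l,\nu}Y_\tau^l>0$.

We freeze each cumulative likelihood ratio once it exceeds $\sqrt{N_l}$:

$$
Z_0^{l,\nu}=1,\qquad
J_\tau^{l,\nu}=\mathbf 1\{Z_{\tau-1}^{l,\nu}\le\sqrt{N_l}\},\qquad
Z_\tau^{l,\nu}=Z_{\tau-1}^{l,\nu}\big(1+J_\tau^{l,\nu}\phi_\tau^{l,\nu}Y_\tau^l\big).
$$

Let $\bar Z_\tau^l=N_l^{-1}\sum_\nu Z_\tau^{l,\nu}$. Only one cell is updated in each round. So any product of these processes over distinct cells is a $\mathbb P_0$-martingale with mean one.

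Define $\tilde{\mathbb P}$ by drawing $\boldsymbol\nu$ uniformly and then drawing the history with density $\prod_lZ_t^{l,\nu_l}$ relative to $\mathbb P_0$. Under this law, a planted cell becomes null once its ratio is frozen. Contexts and the algorithm's sampling rule are unchanged.

Let $\mathcal G=\{Z_t^{l,\nu_l}\le\sqrt{N_l}\text{ for all }l\}$. On $\mathcal G$, this density equals that of $\mathbb P_{\boldsymbol\nu}$. Hence

$$
\operatorname{avg}_{\boldsymbol\nu}\mathbb P_{\boldsymbol\nu}(\mathcal E)\ge\tilde{\mathbb P}(\mathcal E)-\tilde{\mathbb P}(\mathcal G^c). \tag{14}
$$

*Step 1: the frozen mixture is close to the null.* We have $\bar Z_\tau^l-\bar Z_{\tau-1}^l=U_\tau^lY_\tau^l$, where

$$
U_\tau^l=\frac1{N_l}\sum_\nu Z_{\tau-1}^{l,\nu}J_\tau^{l,\nu}\phi_\tau^{l,\nu}.
$$

Bound $(U_\tau^l)^2$ by the sum of its values over all $K-1$ risky arms. This removes the dependence on how the arm was chosen. Independence across $\nu$ then gives

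$$
\mathbb E_0\big[(U_\tau^l)^2\mid\text{rounds before }\tau\big]
\le\frac{K-1}{K-2}\cdot\frac1{N_l^2}\sum_\nu J_\tau^{l,\nu}(Z_{\tau-1}^{l,\nu})^2
\le2N_l^{-1/2}\bar Z_{\tau-1}^l. \tag{15}
$$

Thus $\operatorname{Var}_0(\bar Z_t^l)\le36t\epsilon_l^2N_l^{-1/2}$.

For nonnegative numbers, $1-\prod_ly_l\le\sum_l(1-y_l)_+$. Using (13), we obtain

$$
\tilde{\mathbb P}(\mathcal E)=\mathbb E_0\Big[\mathbf 1_{\mathcal E}\prod_l\bar Z_t^l\Big]
\ge\mathbb P_0(\mathcal E)-\sum_l6\sqrt K\,d_le^{-d_l/12}. \tag{16}
$$

*Step 2: freezing is unlikely.* Fix $l$ and write $Z=Z_t^{l,\nu_l}$. The expectation $\tilde{\mathbb E}\ln Z$ is a sum of expected conditional Bernoulli KL divergences. Bounding each by the $\chi^2$ divergence gives

$$
\tilde{\mathbb E}\ln Z\le18\epsilon_l^2\sum_{\tau\le t}\tilde{\mathbb E}\big[J_\tau^{l,\nu_l}(\phi_\tau^{l,\nu_l})^2\big].
$$

The variable $J_\tau^{l,\nu_l}\phi_\tau^{l,\nu_l}$ is determined before the reward of round $\tau$. By a change of measure, (15), and $\sqrt y\le(1+y)/2$,

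$$
\tilde{\mathbb E}\big[J_\tau^{l,\nu_l}\phi_\tau^{l,\nu_l}\big]
=\mathbb E_0\Big[U_\tau^l\prod_{l'\ne l}\bar Z_{\tau-1}^{l'}\Big]
\le\sqrt2N_l^{-1/4}\,\mathbb E_0\Big[\frac{1+\bar Z_{\tau-1}^l}2\prod_{l'\ne l}\bar Z_{\tau-1}^{l'}\Big]
=\sqrt2N_l^{-1/4}.
$$

Put $n_l=\tilde{\mathbb E}\sum_\tau I_\tau^l$. By (11) and $K-2\ge K/3$,

$$
\tilde{\mathbb E}\ln Z\le\frac{54\epsilon_l^2n_l}K+26t\epsilon_l^2N_l^{-1/4}.
$$

The negative part of $\ln Z$ has expectation at most $\tilde{\mathbb E}[1/Z]=1$. Markov's inequality therefore gives

$$
\tilde{\mathbb P}(Z>\sqrt{N_l})\le\frac6{d_l}\big(1+\tilde{\mathbb E}\ln Z\big).
$$

The budget implies $\sum_l\epsilon_ln_l=\tilde{\mathbb E}\sum_\tau\mathrm{cost}(p_\tau)\le W$. Summing over $l$ and using (13), we get

$$
\tilde{\mathbb P}(\mathcal G^c)\le\frac{648M}\Lambda+\sum_l\Big(\frac6{d_l}+156Kd_le^{-d_l/12}\Big). \tag{17}
$$

The first term is below $1/10$. Since $d_l\ge2^{l-1}C\ln K$, the sums in (16) and (17) are each below $1/10$ for a large universal $C$. The lemma now follows from (14). ∎

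### D.4 Completing the Proofs

**Proof of Theorem 2.** If (i) fails, Lemma 4 gives some $\boldsymbol\nu$ with $\mathbb P_{\boldsymbol\nu}(\mathcal E)\ge1/2$ for the original algorithm. On $\mathcal E$, inequality (12) gives $\mathrm{Reg}_j(t)\ge t(V_j-V_i)-W$ for all $j$. Finally, $W\le\lambda\sqrt{Kd_it}$. ∎

**Proof of Corollary 2.** The upper bound follows from Theorem 1 and Proposition 1(a) with $\delta=1/10$.

For the lower bound, let $\lambda$ be an attainable price. It suffices to show $\chi_\lambda(V,T)\le3\Lambda\lambda$ for every $V\in\mathcal V$, since then $\chi^*\le4\Lambda\lambda$. Fix $s\ge\sqrt{K/T}$.

If $\Lambda s>\sqrt K$, the ratios defining $\chi_\lambda$ are at most $1/s\le\Lambda$.

Otherwise, put $t=\lfloor K/(\Lambda s)^2\rfloor\in[1,T]$ and $s'=\sqrt{K/t}/\Lambda\in[s,\sqrt2s]$. Apply Theorem 2, with $i=\iota(s')\le\iota(s)$, to an algorithm attaining price $\lambda$. Alternative (i) is impossible because $V^{\wedge i}\in\mathcal V$. The event in (ii) must intersect the algorithm's success event. So $t(V_j-V_i)\le2\lambda\sqrt{Kd_jt}$ for all $j\ge i$. Consequently,

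$$
(V_j-V_{\iota(s)})_+\le2\lambda\Lambda s'\sqrt{d_j}\le3\lambda\Lambda s\sqrt{d_j}\qquad\text{for all }j.\qquad∎
$$

**Proof of Corollary 3.** Put $s=\sqrt{K/T}/\Lambda$ and $V_1=1/2$. Index $1$ is a trap at level $s$ exactly when $V_l-V_1\le sd_l/(\lambda\sqrt{d_1})$ for all $l$. By the condition on $T$, these bounds are at most $1/\Lambda<1/16$.

For (a), take $V_1=\dots=V_{M-1}$ and $V_M-V_1=sd_M/(\lambda\sqrt{d_1})$. Then $\Delta_i=V_M-V_1$ for all $i<M$, so Assumptions 1 and 2 hold.

For (b), take $V_l-V_1=\eta(d_l^r-d_1^r)$ with $\eta=sd_1^{1/2-r}/\lambda$. Here $d_l^r\le d_ld_1^{r-1}$ and $d_M^r-d_1^r\ge d_M^r/4$.

In both cases, $\iota(s)=1$ and $T(V_M-V_1)\ge\frac Q{4\Lambda\lambda}\sqrt{Kd_MT}$. Apply Theorem 2 with $t=T$ and $j=M$. ∎

## E ADDITIONAL DETAILS

### E.1 Base Learners for Finite Classes

We use the algorithm of Agarwal et al. (2014) with doubling epochs. It does not depend on the horizon. Their Theorem 2 states that, with probability at least $1-\zeta$, its realized regret after $u$ rounds against the best policy in $\Pi$ is

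$$
O\Big(\sqrt{Ku\ln(u|\Pi|/\zeta)}+K\ln(u|\Pi|/\zeta)\Big).
$$

Their Lemma 2 bounds the number of classification calls by $\tilde O(\sqrt{Ku})$.

The second term is dominated by the first unless the first already exceeds $u$. Azuma–Hoeffding and a union bound over $u\le T$ therefore give $\sum_{v\le u}(V_k-R(q_v))\le\tilde O(\sqrt{Kd_ku})$.

For the other direction, their round-$v$ policy is a mixture over $\Pi_k$, apart from uniform exploration with probability $\tilde O(\sqrt{Kd_k/v})$. Hence $R(q_v)-V_k\le\tilde O(\sqrt{Kd_k/v})$. Summing over $v$ proves Proposition 1(a). ∎

### E.2 Base Learners from (U) and (E)

We use policy elimination and its low-variance design (Dudík et al., 2011). The context distribution is unknown, so the design must be built from a sample. Our analysis of its reward adapts the forward and reverse martingale argument of Aden-Ali et al. (2023).

Fix $k$ and $\zeta\le1/e$. Write $\xi(n)=\xi_k(n,\zeta)$ and $J=\lceil8\ln(2KT/\zeta)\rceil$.

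**Lemma 5.** Fix a nonempty $\Pi'\subseteq\Pi_k$, an integer $\ell\ge1$, and $\mu\in[\frac1{2T},\frac12]$. From $2\ell J$ independent contexts one can construct a policy $p$, with all probabilities at least $\mu/K$, such that the following hold with probability at least $1-4\ell J\zeta$.

1. $\mathbb E[1/p(\pi(x)\mid x)]\le17K$ for all $\pi\in\Pi'$.
2. The distance from $R(p)$ to $[\inf_{\Pi'}R,\ \sup_{\Pi'}R]$ is at most
$$\mu+\max_{\ell<u\le2\ell}\sqrt{\xi(u)}+\sqrt{2\ln(2/\zeta)/\ell}.$$

*Proof.* Let $\Pi'(x)=\{\pi(x):\pi\in\Pi'\}$. For a finite multiset $S$ of contexts, let $Q_S$ maximize

$$
\sum_{x\in S}\sum_{a\in\Pi'(x)}\ln Q(a\mid x)
$$

over mixtures $Q$ of the finitely many restrictions of $\Pi'$ to $S$. By strict concavity, the maximizing action probabilities are unique. First-order optimality in the direction of $\pi\in\Pi'$ gives

$$
\frac1{|S|}\sum_{x\in S}\frac1{Q_S(\pi(x)\mid x)}\le K. \tag{18}
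$$

Split the sample into $J$ blocks of size $2\ell$. For a block $x_1,\dots,x_{2\ell}$, let $S_u$ be the multiset of its first $u$ contexts, and define

$$
q_u(a\mid x)=Q_{S_{u-1}\cup\{x\}}(a\mid x),\qquad q=\frac1\ell\sum_{u=\ell+1}^{2\ell}q_u.
$$

Let $\bar q$ be the average of $q$ over the blocks, and put $p=(1-\mu)\bar q+\mu/K$.

*First claim.* Let $G(x,a)=\mathbb E_{\text{block}}[1/q(a\mid x)]$, which may be infinite. Exchangeability, (18) and Jensen's inequality give $\mathbb E_xG(x,\pi(x))\le K$ for each $\pi\in\Pi'$.

Fix $(x,a)$ with $G(x,a)<\infty$. By Markov's inequality, each block has $q(a\mid x)\ge1/(4G(x,a))$ with probability at least $3/4$. By Hoeffding's inequality, at least half of the blocks do so, except with probability $e^{-J/8}$. In that case $1/p(a\mid x)\le16G(x,a)$.

Call $x$ *bad* if this last inequality fails for some $a$. The expected mass of the bad contexts is at most $Ke^{-J/8}\le\mu\zeta$. So with probability at least $1-\zeta$, their mass is at most $\mu$. This event does not depend on $\pi$. On it, every $\pi\in\Pi'$ has

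$$
\mathbb E[1/p(\pi(x)\mid x)]\le16K+\mu\cdot K/\mu=17K.
$$

*Second claim.* Within one block, put $y_u=\sum_aQ_{S_u}(a\mid x_u)f^*(x_u,a)\in[0,1]$. Its conditional mean given $x_1,\dots,x_{u-1}$ is $R(q_u)$.

The $\sigma$-fields $\mathcal H_u=\sigma(S_u,x_{u+1},\dots,x_{2\ell})$ decrease in $u$, and $y_u$ is $\mathcal H_{u-1}$-measurable. By exchangeability,

$$
\bar y_u:=\mathbb E[y_u\mid\mathcal H_u]=\frac1u\sum_{x\in S_u}\sum_aQ_{S_u}(a\mid x)f^*(x,a).
$$

Apply Azuma–Hoeffding once forward and once backward. With probability at least $1-2\zeta$,

$$
\Big|R(q)-\frac1\ell\sum_{u=\ell+1}^{2\ell}\bar y_u\Big|\le\sqrt{2\ln(2/\zeta)/\ell}.
$$

Each $\bar y_u$ is the empirical value of a mixture over $\Pi'$. By (U), it lies within $\sqrt{\xi(u)}$ of the stated interval, except with probability $\zeta$. Averaging over blocks preserves the resulting bound, and uniform smoothing changes the value by at most $\mu$.

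The total failure probability is at most $\zeta+J(\ell+2)\zeta\le4\ell J\zeta$. ∎

**Proof of Proposition 1(b).** For $m\ge1$, put

$$
n_m=2^m,\qquad\varepsilon_m=\sqrt{K\xi(n_m)},\qquad\mu_m=\min\{1/2,\varepsilon_m\}.
$$

Start with $\Pi^{(1)}=\Pi_k$. Phase $m$ plays a single policy $p^{(m)}$ for $2n_m$ rounds. Every phase that begins by round $T$ has $n_m\le2T$, and hence $\mu_m\ge1/(2T)$.

If $n_m<4J$, let $p^{(m)}$ be uniform. Otherwise, construct it by Lemma 5 with $\Pi'=\Pi^{(m)}$, $\mu=\mu_m$ and $\ell=\lfloor n_m/(4J)\rfloor$, using contexts from the second half of phase $m-1$.

Apply (E) to the first half of phase $m$, and clip $\hat R$ to $[0,1]$. Set

$$
\Pi^{(m+1)}=\Big\{\pi\in\Pi^{(m)}:\hat R(\pi)\ge\sup_{\Pi^{(m)}}\hat R-12\varepsilon_m\Big\}.
$$

The contexts in the second half of phase $m$ are independent of $\Pi^{(m+1)}$, as Lemma 5 requires. All applications of (E) and Lemma 5 succeed with probability $1-O(T\zeta)$.

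On that event, $|\hat R-R|\le6\varepsilon_m$ on $\Pi^{(m)}$. Indeed, if $\varepsilon_m\le1/2$, then (E) gives error at most $(1+\sqrt{17})\varepsilon_m$. Otherwise the error is at most $1$. By induction, the best policy of $\Pi_k$ always survives, and every member of $\Pi^{(m+1)}$ has value in $[V_k-24\varepsilon_m,\ V_k]$.

The second claim of Lemma 5 now gives

$$
|V_k-R(p^{(m)})|=\tilde O\big(\sqrt K(d_k/n_m)^\alpha\big)
$$

in each non-uniform phase. The uniform phases last $O(J)$ rounds in total. Summing over the first $u$ rounds gives $\tilde O(\sqrt Kz_ku^{1-\alpha})$, with known constants. Taking $\zeta$ to be a small constant multiple of $\delta/T^2$ establishes Oracle Assumption 1. ∎
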